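\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\pA}{\mathsf{A}}
\newcommand{\pD}{\mathsf{D}}
\newcommand{\ob}{\mathrm{ob}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\EXP}{\mathrm{EXPTIME}}
\newcommand{\PSPACE}{\mathrm{PSPACE}}
\newcommand{\Design}{\textnormal{\textsc{Design}}}
\newcommand{\MDesign}{\textnormal{\textsc{Monitored Design}}}

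\begin{document}

\title{Information Design with a Hidden State and Unmonitored Actions\\ Is EXPTIME-Complete, Even for One Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a Markov information process a committed designer watches a controlled Markov state and advises far-sighted agents. The agents do not see the state, and the designer does not see their actions. We determine the complexity of the designer's problem for finite state and action sets, a finite horizon, perfect recall and history-dependent policies. The problem is EXPTIME-complete with a single agent, even when an inverse-polynomial error is tolerated both in the designer's value and in the agent's obedience. It therefore has no approximation scheme polynomial in the input size and the inverse error, and this conclusion needs no complexity assumption. If the designer also sees the agent's actions, the same approximation problem is PSPACE-complete. It is known to be polynomial when states and actions are revealed to both sides after each stage. The proof embeds zero-sum games with two-sided hidden information in one-agent persuasion. Hidden actions encrypt the state against the designer, and a chain of beliefs of the electronic-mail-game type makes the designer keep informing an agent it knows to have disobeyed. A worked example shows that falling silent, the optimal punishment under monitoring, can be strictly suboptimal without it.
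\end{abstract}

\section{Introduction}
Static information design is a linear program: the designer recommends actions, and the recommendations must be worth following \cite{kg,bm}. The central question of the dynamic theory is whether this program can be solved one stage at a time. Sezer \cite{sezer} poses it for \emph{Markov information processes}. There, far-sighted agents move a persistent state by their actions, the designer observes the state but not the actions, and the agents observe only their recommendations. That paper proposes a backward induction on promised utilities, in the tradition of \cite{aps,spear}, and argues that under known dynamics it makes no strategic difference whether the agents see the state.

We show that the two informational assumptions of this model together rule out any efficient method of that kind. With one agent, approximating the designer's optimal value over all information structures, to inverse-polynomial accuracy, is complete for deterministic exponential time. The linear program over all histories thus has the right order of complexity, up to a polynomial in the exponent. The strongest earlier lower bound we know of is PSPACE-hardness \cite{gan}. Table~\ref{tab:main} shows that each of the two assumptions matters.

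\begin{table}[h]
\centering
\caption{Complexity of approximating the designer's value with one agent, finite state and action sets, a finite horizon and inverse-polynomial error.}\label{tab:main}
\begin{tabular}{llll}\toprule
Agent sees past states & Designer sees past actions & Complexity & Reference\\ \midrule
yes & yes & polynomial & \cite{gan}\\
no & yes & PSPACE-complete & Theorem~\ref{thm:mon}\\
no & no & EXPTIME-complete & Theorem~\ref{thm:main}\\ \bottomrule
\end{tabular}
\end{table}

There are two reasons to expect the problem to be easier. Exponential time is the complexity of zero-sum games in which a referee keeps secrets from both players and speaks privately to each \cite{fks,fk}. In information design the designer sees the whole state, so there seems to be no place to keep a secret from it. The designer is also the agent's only source of information, so it seems able to end any contest with a disobedient agent by saying nothing more. Both impressions are wrong. An unmonitored action can serve as an encryption key for the next state. And when neither side knows exactly how much the other knows, silence can reward a deviation.

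The paper is in two parts. Part~I (Sections~\ref{sec:model}--\ref{sec:mon}) sets up the problem, gives the exponential upper bound and settles the benchmark with monitored actions. Part~II (Sections~\ref{sec:duel}--\ref{sec:conseq}) removes monitoring and proves the lower bound. Section~\ref{sec:example} works through a small instance.

\section{Related Work and Positioning}
The question comes from dynamic information design, and the tools come from the complexity of games and from cryptography.

\subsection{Dynamic information design.}
Obedience characterises implementable outcomes in multi-stage games \cite{forges,myerson,makris}, and we use it in that general form. With an uncontrolled state and a myopic receiver, the problem is a dynamic program in the receiver's belief \cite{ely,rsv}. With a far-sighted receiver whose actions are observed, future information is a reward and its withdrawal is the punishment \cite{elysz,ball}. Lemma~\ref{lem:silence} is a version of that familiar observation. The unmonitored, controlled model studied here is the one in Part~I of \cite{sezer}.

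\subsection{Promised utilities and algorithms.}
Promised utilities summarise the past when the continuation problem is commonly known \cite{aps,spear}. If a deviator carries private information forward, promises to off-path types are needed as well \cite{fp}. Gan, Majumdar, Mandal and Radanovic \cite{gan} compute an $\varepsilon$-optimal policy in time polynomial in the input and $1/\varepsilon$ when the history is revealed after each stage. They also note that the problem is PSPACE-hard without this assumption, by comparison with partially observed Markov decision processes \cite{pt}. Related algorithms for commonly observed states appear in \cite{bernasconi,sun}. For an explicitly given game tree the problem is a linear program of polynomial size \cite{zs}, and our upper bound applies this to the tree of histories.

\subsection{Games with a referee.}
Feigenbaum, Koller and Shor \cite{fks} characterised EXPTIME by succinct zero-sum games with perfect recall. Feige and Kilian \cite{fk} obtained such games with a constant gap, and their theorem is our starting point. We shrink the referee's memory by storing it with the players, in the spirit of \cite{fs}, and check it with a fingerprint, as in offline memory checking \cite{blum}. The monitored lower bound combines Shamir's theorem \cite{shamir} with the hidden-clause device of \cite{pt}; see also \cite{cfls}.

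\subsection{Secrets and higher-order beliefs.}
We bind the agent to an encryption key by recording a random point of a line, a standard information-theoretic commitment \cite{rb,rivest}. The random cut-off of Section~\ref{sec:cut} has the belief structure of Rubinstein's electronic mail game \cite{rubinstein}. Hidden switching rounds are also used to obtain partial fairness in two-party computation \cite{gk}. Our contribution is to make these devices work against a designer who sees the entire state and controls every message, and who cannot act except through the agent.

\section{Contributions}
All results concern finite processes with a finite horizon, an agent with perfect recall, and history-dependent policies.
\begin{itemize}
\item With one agent and unmonitored actions, approximating the designer's value with inverse-polynomial error in value and obedience is EXPTIME-complete (Theorem~\ref{thm:main}). The lower bound holds under any tie-breaking by the agent, and for kernels with full support (Proposition~\ref{prop:robust}).
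\item The main step is a polynomial reduction from explicitly given zero-sum games with a hidden state and private observations to one-agent information design (Theorem~\ref{thm:embed}).
\item For some $c>0$, no deterministic algorithm solves all inputs of length $N$ in time $O(2^{N^c})$. Unless PSPACE equals EXPTIME, near-optimal policies cannot always be generated by short programs working in polynomial space (Corollary~\ref{cor:main}).
\item With one agent and monitored actions, the approximation problem is PSPACE-complete (Theorem~\ref{thm:mon}). Silence is then an optimal punishment, and Example~\ref{ex:silence} shows that this fails without monitoring.
\end{itemize}

\begin{center}\rule{0.6\linewidth}{0.4pt}\\[4pt]{\large\bfseries Part I: The Designer's Problem and the Monitored Benchmark}\\[2pt]\rule{0.6\linewidth}{0.4pt}\end{center}

\section{Markov Information Processes}\label{sec:model}
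\textbf{Primitives.} A one-agent Markov information process has a horizon $H$, finite sets $\Scal$ of states and $\Acal$ of actions, and an initial law $\mu_0$. For each stage $h$ it has a kernel $P_h(\cdot\mid s,a)$, an agent payoff $u_h(s,a)\in[-1,1]$ and a designer payoff $v_h(s,a)\in[-1,1]$. These are given as tables of rational numbers, one for each stage. A transient payoff state can be included in $s$, and a discount factor in the payoffs. Allowing stage-dependent action sets changes nothing, since actions can be duplicated.

\textbf{Timing and information.} The designer commits to a policy $\sigma$. At stage $h$ it observes $s_h$ and recommends an action
\[
m_h\sim\sigma_h(\cdot\mid s_1,m_1,\dots,s_{h-1},m_{h-1},s_h).
\]
The agent uses a \emph{response} $\alpha$ and plays $a_h\sim\alpha_h(\cdot\mid m_1,a_1,\dots,m_{h-1},a_{h-1},m_h)$. Then $s_{h+1}\sim P_h(\cdot\mid s_h,a_h)$. Payoffs are not observed during play. We write $U(\sigma,\alpha)$ and $V(\sigma,\alpha)$ for the expected total payoffs of the agent and the designer, and $\ob$ for the response $a_h=m_h$.

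\begin{definition}[Obedience and value]
A policy is \emph{$\varepsilon$-obedient} if $U(\sigma,\alpha)\le U(\sigma,\ob)+\varepsilon$ for every response $\alpha$. It is \emph{obedient} if this holds with $\varepsilon=0$. Let $J_\varepsilon$ be the largest value of $V(\sigma,\ob)$ over $\varepsilon$-obedient policies.
\end{definition}

Other message spaces give nothing more \cite{forges,myerson,makris}. Given a signalling scheme and an $\varepsilon$-best response to it, the designer can run both internally and announce the resulting action. Any deviation from the new scheme could have been imitated under the old one.

\begin{definition}[The approximation problem]
An input of \Design{} consists of a process, a rational threshold $J$, and $\varepsilon=1/k$ with the integer $k$ written in unary. The task is to distinguish
\[
\text{yes: } J_0\ge J\qquad\text{from}\qquad \text{no: } J_\varepsilon\le J-\varepsilon .
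\]
\MDesign{} is the same problem when $\sigma_h$ may also depend on $a_1,\dots,a_{h-1}$.
\end{definition}

Any algorithm that outputs a number between $J_0-\varepsilon/3$ and $J_\varepsilon+\varepsilon/3$ solves this problem. A lower bound for it therefore covers methods that relax optimality, obedience, or both.

\begin{remark}[Relation to the Markov formulation]
The observations above are those of Part~I of \cite{sezer}, with perfect recall made explicit. We allow all history-dependent policies, including those indexed by promised utilities. The obedience inequalities in \cite{sezer} are imposed state by state, which is the appropriate test for an agent who knows the state. We test deviations against the information the agent actually has, so that $J_0$ is the optimum over all information structures.
\end{remark}

\section{The Designer's Problem}\label{sec:lp}
The upper bound is the sequence-form linear program \cite{kms,zs}.

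\begin{proposition}[Exponential upper bound]\label{prop:lp}
For rational $\varepsilon\ge0$, the value $J_\varepsilon$ is the optimum of a linear program with $(2|\Scal||\Acal|)^{O(H)}$ variables and constraints. In particular \Design{} is in $\EXP$.
\end{proposition}
\begin{proof}
Represent $\sigma$ by the weights $x(s_1,m_1,\dots,s_h,m_h)=\prod_{k\le h}\sigma_k(m_k\mid s_1,m_1,\dots,s_k)$. These are exactly the non-negative families with $x(\emptyset)=1$ in which summing over $m_h$ gives the weight of the preceding history. The quantity $V(\sigma,\ob)$ is linear in $x$, and so is
\[
G(m_1,a_1,\dots,m_h,a_h):=\sum_{s_1,\dots,s_h}\mu_0(s_1)\Big(\prod_{k<h}P_k(s_{k+1}\mid s_k,a_k)\Big)\,x(s_1,m_1,\dots,s_h,m_h)\,u_h(s_h,a_h).
\]
The payoff $U(\sigma,\ob)$ is the sum of $G$ over all sequences with $a_k=m_k$ throughout. Introduce variables $y$ satisfying
\begin{equation}\label{eq:br}
y(m_1,a_1,\dots,m_h)\ \ge\ G(m_1,a_1,\dots,m_h,a_h)+\sum_{m_{h+1}}y(m_1,a_1,\dots,a_h,m_{h+1})\quad\text{for all }a_h,
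\end{equation}
where the sum is empty at $h=H$. The least solution is the agent's backward induction, and for it $\sum_{m_1}y(m_1)=\max_\alpha U(\sigma,\alpha)$. Thus $\sigma$ is $\varepsilon$-obedient if and only if \eqref{eq:br} has a solution with $\sum_{m_1}y(m_1)\le U(\sigma,\ob)+\varepsilon$.
\end{proof}

The same program, with one family $y$ for each agent, handles several agents who receive private recommendations.

\section{Monitored Actions}\label{sec:mon}
In this section the designer observes past actions. For $\mu\in\R_+^{\Scal}$ define the value of acting without further information,
\[
B_h(\mu):=\max_{a_h,\dots,a_H}\ \sum_s\mu(s)\,\E\Big[\sum_{k\ge h}u_k(s_k,a_k)\ \Big|\ s_h=s\Big].
\]
This function is $H$-Lipschitz in the $\ell_1$ norm. A \emph{plan} assigns to each string $m=(m_1,\dots,m_h)$, $1\le h\le H$, a vector $\mu_m\in\R_+^{\Scal}$ and numbers $w_m,j_m$ such that
\begin{equation}\label{eq:plan}
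\begin{aligned}
&\sum_a\mu_a=\mu_0,\qquad \sum_a\mu_{ma}=\sum_s\mu_m(s)P_h(\cdot\mid s,m_h)\quad(h<H),\\
&w_m=\langle\mu_m,u_h(\cdot,m_h)\rangle+\sum_a w_{ma},\qquad j_m=\langle\mu_m,v_h(\cdot,m_h)\rangle+\sum_a j_{ma}.
\end{aligned}
\end{equation}
The sums in the second line are empty at $h=H$. Every policy generates a plan, in which $\mu_m(s)$ is the probability under obedience that the recommendations are $m$ and $s_h=s$. The designer's value is $\sum_a j_a$.

\begin{lemma}[Silence suffices under monitoring]\label{lem:silence}
The plan of an obedient policy satisfies $w_m\ge B_{|m|}(\mu_m)$ for all $m$. Conversely, every plan is generated by a monitored policy that sends a constant message after any disobedience, and under which no response gains more than $\sum_m[B_{|m|}(\mu_m)-w_m]^+$.
\end{lemma}
\begin{proof}
The agent can obey until it hears $m$ and ignore all later messages, which gives the first claim. For the converse, after an obeyed string $m$ and in state $s$, recommend $a$ with probability proportional to $\mu_{ma}(s)$, choosing arbitrarily if all these numbers vanish. After disobedience send a constant. This policy generates the plan. A pure response amounts to a prefix-free set of strings at which the agent first disobeys, with a fixed action sequence after each. Its gain at the string $m$ is at most $B_{|m|}(\mu_m)-w_m$.
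\end{proof}

\begin{theorem}[The monitored problem]\label{thm:mon}
\MDesign{} is $\PSPACE$-complete.
\end{theorem}
\begin{proof}
\emph{Step 1 (membership).} We use the fact that PSPACE equals alternating polynomial time \cite{cks}. Let $Q$ be the number of strings of length at most $H$, including the empty one, and let $\eta=\varepsilon/(8HQ^2)$. The machine walks down the tree of strings. At each node it guesses the triples $(\mu,w,j)$ of the children on a dyadic grid, with $\mu\in[0,1]^{\Scal}$ and $|w|,|j|\le H$. It checks the equations \eqref{eq:plan} and the inequality $w_m\ge B_{|m|}(\mu_m)$ up to error $\eta$, using the $\ell_1$ norm for vectors and branching universally over action sequences for the inequality. It then moves universally to a child. At the root it also checks $\sum_aj_a\ge J-\eta$. Polynomially many bits suffice for the rounding of an exact plan to stay within these tolerances, so yes-inputs are accepted by Lemma~\ref{lem:silence}.

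Suppose the machine accepts. Build the policy of Lemma~\ref{lem:silence} from the guessed vectors, and let $(\tilde\mu,\tilde w,\tilde j)$ be its true plan. Splitting by recommendations and applying a kernel do not increase $\ell_1$ distance, so
\[
\sum_a\|\tilde\mu_{ma}-\mu_{ma}\|_1\le\|\tilde\mu_m-\mu_m\|_1+\eta .
\]
The total error in the vectors at each depth is therefore at most $Q\eta$. Hence each $w_m$, and also $\sum_aj_a$, is within $(H+1)Q\eta$ of its true value, and $B_{|m|}(\tilde\mu_m)-\tilde w_m\le4HQ\eta$. The policy is $\varepsilon/2$-obedient and its value exceeds $J-\varepsilon$. So no-inputs are rejected.

\emph{Step 2 (the hard instances).} Every language in PSPACE has a public-coin interactive proof with perfect completeness and soundness error $1/2$ \cite{shamir}. Let the prover append the gate values of the verifier's final computation. This yields, in polynomial time, a CNF formula with $C$ clauses whose variables $x_1,\dots,x_n$ are set in order, some by the prover and the others by fair coins. On inputs in the language the prover can always satisfy the formula. On other inputs every prover fails with probability at least $1/2$.

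Let the state contain a clause index $k$, drawn uniformly and kept fixed, a flag recording whether that clause is already satisfied, and a fresh fair coin. At stage $h\le n$ the agent's action sets $x_h$ and its payoff is $0$. The designer loses $1$ if $x_h$ is a coin variable and the action differs from the current coin. At stage $n+1$ the agent either passes, for payoff $0$, or bets on a clause $k'$, for payoff $\one\{k=k'\}-1/C$. At that stage the designer loses $1$ if the agent bets or clause $k$ is unsatisfied. Put $J=0$ and $\varepsilon=1/(8C^2)$.

\emph{Step 3 (correctness).} On an input in the language, the designer relays the coins, recommends the prover's moves, and finally recommends passing. Its messages are independent of $k$, so the policy is obedient, and its value is $0$.

On any other input, suppose an $\varepsilon$-obedient policy has value above $-\varepsilon$. Under obedience the designer then incurs a loss with probability below $\varepsilon$, so the agent earns less than $\varepsilon$. Let $x$ be the recommended assignment and set $d(x)=\max_k\Pr(x,k)-\Pr(x)/C$. The agent could obey and then bet on the most likely clause, so $\sum_xd(x)<2\varepsilon$. For all $x$ and $k$ we have $\Pr(x,k)\ge\Pr(x)/C-Cd(x)$. A prover can simulate the policy and reproduce $x$ unless a coin is miscopied, so $x$ violates some clause with probability at least $1/2-\varepsilon$. The hidden clause is therefore violated with probability at least $(1/2-\varepsilon)/C-2C\varepsilon\ge\varepsilon$, a contradiction.
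\end{proof}

\begin{center}\rule{0.6\linewidth}{0.4pt}\\[4pt]{\large\bfseries Part II: Unmonitored Actions}\\[2pt]\rule{0.6\linewidth}{0.4pt}\end{center}

\section{Zero-Sum Games with a Hidden State}\label{sec:duel}
We return to the model of Section~\ref{sec:model}.

\begin{theorem}[Main theorem]\label{thm:main}
\Design{} is $\EXP$-complete under polynomial-time reductions.
\end{theorem}

The reduction has three steps. This section produces hard zero-sum games with a small hidden state. Section~\ref{sec:cut} modifies them so that a breakdown in communication can be priced without knowing who caused it. Section~\ref{sec:embed} places the modified game inside a Markov information process, as a deviation open to the agent.

\begin{definition}[Duel]
A \emph{duel} is a zero-sum game between players $\pA$ and $\pD$ with $T\ge1$ rounds and a finite set $Z$ of hidden states. The state $z_1$ has a given law. In round $t$ each player $X$ privately observes a bit $o^X_t(z_t)$. The players then privately choose bits $b^{\pA}_t,b^{\pD}_t$, and $z_{t+1}\sim K_t(\cdot\mid z_t,b^{\pA}_t,b^{\pD}_t)$. Player $\pA$ maximises and $\pD$ minimises the expectation of $\pi(z_{T+1})\in[0,1]$. Both have perfect recall, and all data are explicit rational tables. We write $\val$ for the value.
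\end{definition}

\begin{theorem}[Feige and Kilian \cite{fk}]\label{thm:fk}
For every language in $\EXP$ there is a randomised polynomial-time referee with the following property. The referee has private coins, exchanges private messages with two computationally unbounded players over polynomially many rounds, and then names a winner. One player claims that the input is in the language and the other that it is not. The player whose claim is true has a strategy that wins with probability at least $7/8$ against every strategy of the opponent.
\end{theorem}

This referee has exponentially many internal states. The next lemma reduces their number to a polynomial.

\begin{lemma}[Duels are hard]\label{lem:duel}
For every language in $\EXP$ there is a polynomial-time map from inputs to duels such that $\val\le1/4$ on inputs in the language and $\val\ge3/4$ on all others.
\end{lemma}
\begin{proof}
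Let $\pD$ be the player who claims membership. Pad the messages to fixed lengths and write the referee as a straight-line program of polynomial length. Each line either creates a bit or tells an earlier bit to one player. A created bit is a fair coin, the NAND of two earlier bits, or an answer from one player. The last line outputs an earlier bit, which is $1$ if $\pA$ wins. Call each use of an earlier bit a \emph{read}, and number the reads $1,\dots,n$. Choose a prime $p$ with $8n\le p\le16n$.

The duel executes each line in a bounded number of rounds. Observations not specified below are $0$, and moves not specified are ignored. A newly created bit is split into two uniformly random shares whose sum modulo $2$ is the bit. Each player is shown one share, and the bit is forgotten. At a read, both players are asked for their shares, and the sum of their replies modulo $2$ is used.

Apart from a bounded number of working bits, the hidden state holds a uniform $\rho\in\F_p$ and a checksum in $\F_p$ for each player, initially $0$. When a player is issued a share $y$, its checksum increases by $y\sum_i\rho^i$, where $i$ runs over the reads of that bit. When the player replies $y'$ at read $i$, its checksum decreases by $y'\rho^i$. At the end, $\pi=0$ if the checksum of $\pA$ is non-zero. Failing that, $\pi=1$ if the checksum of $\pD$ is non-zero. If both vanish, $\pi$ is the output bit. There are $O(p^3)$ hidden states.

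Let the player with the true claim return all shares correctly and answer according to Theorem~\ref{thm:fk}, using only the bits the program tells it. Its checksum ends at $0$. Fix any strategy of the opponent. Observations and moves are independent of $\rho$. If the opponent ever returns a wrong share, its final checksum is a non-zero polynomial of degree at most $n$ evaluated at $\rho$. So the probability that it lies about a share and wins is at most $n/p\le1/8$.

The opponent's shares are independent fair bits and can be drawn in advance as its private coins. Its strategy then defines a strategy against the original referee, and the two plays coincide as long as it returns its shares correctly. So the probability that it wins without lying is also at most $1/8$.
\end{proof}

\section{Pricing a Breakdown in Communication}\label{sec:cut}
In the process built below, the designer will relay the agent's observations and the agent will relay the designer's moves. The process will detect a faulty relay but will not know whose fault it was. We need a single payment rule that discourages both sides from causing one.

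Fix a duel and let $L=2T+1$. In the \emph{censored duel}, a cut-off $\ell$ is drawn uniformly from $\{0,\dots,2T\}$ and hidden from both players. Their observations become
\begin{equation}\label{eq:censor}
\bar o^{\pA}_t=\begin{cases}o^{\pA}_t(z_t)&\text{if }t\le\lfloor\ell/2\rfloor,\\ \bot&\text{otherwise,}\end{cases}
\qquad
\bar o^{\pD}_t=\begin{cases}o^{\pD}_t(z_t)&\text{if }t\le\lceil\ell/2\rceil,\\ \bot&\text{otherwise.}\end{cases}
\end{equation}
In any round, after seeing its observation, a player may \emph{stop} instead of moving. If someone stops, the \emph{score} is
\[
c(\ell):=(-1)^{\ell+1}\,2(L-\ell),
\]
whoever it was. If nobody stops, the score is $\one\{\ell=2T\}\,\pi(z_{T+1})$. We have $|c(\ell)|\le2L$ and
\begin{equation}\label{eq:c}
c(0)=-2L,\qquad c(2T)=-2,\qquad c(2j)+c(2j+1)=-2,\qquad c(2j-1)+c(2j)=2 .
\end{equation}
A player's \emph{standard strategy} never stops. It follows a fixed optimal strategy of the original duel until the first $\bot$, and moves $0$ from then on. Given a pair of strategies, let $p_\ell$ be the probability of a stop conditional on $\ell$.

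\begin{lemma}[Cut-off lemma]\label{lem:cut}
\leavevmode
\begin{enumerate}
\item[(a)] If $\pD$ uses its standard strategy, the expected score is at most $\val/L$ for every strategy of $\pA$.
\item[(b)] If $\pA$ uses its standard strategy, then for every strategy of $\pD$ the expected score equals
\begin{equation}\label{eq:score}
-2p_0+\frac1L\Big(2\sum_{j=1}^Tp_{2j}+\E\big[\pi(z_{T+1})\one\{\text{no stop}\}\mid\ell=2T\big]\Big),
\end{equation}
and this is at least $\val/L-2p_0$.
\end{enumerate}
\end{lemma}
\begin{proof}
For any strategies the expected score is
\[
\frac1L\Big(\sum_\ell p_\ell\,c(\ell)+\E\big[\pi(z_{T+1})\one\{\text{no stop}\}\mid\ell=2T\big]\Big).
\]
Continue the duel fictitiously after a stop, with the player who stopped moving $0$. Couple the plays for different $\ell$ by using the same randomness for the players and the transitions. When $\ell=2T$ nothing is censored, so the continued play is a play of the original duel.

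(a) Let $0\le j<T$. Under the cut-offs $2j$ and $2j+1$ the first $j$ rounds coincide, and afterwards $\pA$ sees only $\bot$. Its observations are therefore identical, and $p_{2j}=p_{2j+1}$. By \eqref{eq:c}, $\sum_\ell p_\ell c(\ell)\le0$. The remaining term is at most $\val$, because $\pi\ge0$ and $\pD$ plays optimally.

(b) Let $1\le j\le T$. Under the cut-offs $2j-1$ and $2j$ the first $j-1$ rounds coincide, hence so does $z_j$, and after round $j$ player $\pD$ sees only $\bot$. So $p_{2j-1}=p_{2j}$, and \eqref{eq:c} gives \eqref{eq:score}. Since $\pA$ plays optimally and $\pi\le1$, the conditional expectation in \eqref{eq:score} is at least $\val-p_{2T}$. The bound follows.
\end{proof}

Thus $\pD$ can push the score below $\val/L$ only by stopping when $\ell=0$. In that case it sees $\bot$ from the start. We shall make this case look exactly like obedient play, where stopping costs the designer its own objective.

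\section{Hiding the State from the Designer}\label{sec:embed}
We now construct the process. Choose a prime $q>\max\{16L^2,\,L|Z|\}$ that is at most twice this maximum, and write $\F=\F_q$. Fix an injective code from pairs $(\ell,z)$ to $\F$, and a decoding map defined on all of $\F$ that inverts it. Identify $0,1,\bot$ with $0,1,2\in\F$. Number the stages $0,1,\dots,T$, so that $H=T+1$. Agent payoffs will lie in $[-4L,4L]$ and are rescaled at the end.

\textbf{States.} There is a start state, an end state, and a set of \emph{records}
\[
(r,\,g,\,e,\,e',\,o,\,\lambda_0,\,\lambda_1),\qquad r\in\F\setminus\{0\},\quad g\in\F^2,\quad e,e'\in\F,\quad o\in\{0,1,\bot\},\quad \lambda_0\ne\lambda_1\in\F .
\]
A \emph{key} is an affine map $f:\F\to\F^2$. Whenever a record is drawn, $r$ and the pair of labels $(\lambda_0,\lambda_1)$ are fresh, independent and uniform. The other entries are produced in one of two ways.
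\begin{itemize}
\item In a \emph{blank}, $g,e,e'$ are independent and uniform, and $o=\bot$.
\item In the \emph{seal} of $(\ell,z)$ for round $t$ under the key $f$,
\[
g=f(r),\qquad (e,e')=\big(\mathrm{code}(\ell,z),\ \bar o^{\pA}_t\big)+f(0),\qquad o=\bar o^{\pD}_t,
\]
where the observations are computed from $(\ell,z)$ by \eqref{eq:censor}.
\end{itemize}
The state carries no separate mark of how it was produced. We use two properties of keys. If $f$ is uniform and $r\ne0$, then $(f(0),f(r))$ is uniform on $\F^2\times\F^2$. Two different keys agree at no more than one point.

\textbf{Actions.} A \emph{ticket} is an element of $\F^2$. At a record exactly two tickets are \emph{valid}, namely $(e',\lambda_0)$ and $(e',\lambda_1)$. We say that $(e',\lambda_{b'})$ \emph{names} the bit $b'$. An \emph{idle} action consists of a ticket alone. An \emph{active} action consists of a ticket, an old key $f$, a new key $f'$ and a bit $b$.

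\textbf{Stage $0$.} Play begins at the start state. An idle action pays the agent $0$ and leads to a blank. An active action costs the agent the fee $2L+\frac1{2L}$. It leads to the seal of $(\ell,z_1)$ for round $1$ under $f'$, where $\ell$ is uniform and $z_1$ is drawn independently from the initial law of the duel.

\textbf{Stages $t=1,\dots,T$.} At a record the agent's payoff and the next state are as follows.
\begin{enumerate}
\item An idle action pays $0$. It leads to a blank if the ticket is valid and $t<T$, and otherwise to the end state.
\item An active action with $f(r)\ne g$ pays $-1$ and leads to the end state.
\item For an active action with $f(r)=g$, decode $(\ell,z)$ from the first coordinate of $(e,e')-f(0)$.
\begin{enumerate}
\item If the ticket is invalid, the action pays $2L+c(\ell)$ and leads to the end state.
\item If the ticket names $b'$, draw $z'\sim K_t(\cdot\mid z,b,b')$. For $t<T$ the action pays $0$ and leads to the seal of $(\ell,z')$ for round $t+1$ under $f'$. For $t=T$ it pays $2L+\one\{\ell=2T\}\,\E[\pi(z')]$ and leads to the end state.
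\end{enumerate}
\end{enumerate}
The end state is absorbing and pays nothing. Any pair of stage and state not covered above behaves like the end state.

\textbf{The designer's objective.} At the start state, call an action \emph{irregular} if it is active. At a record, call it irregular if it is active or its ticket is invalid. The designer receives $-1$ for an irregular action and $0$ otherwise.

Payoffs and transition laws are functions of the stage, the current state and the current action, so this is a Markov information process. It has $q^{O(1)}$ states and actions, and its tables are computable in polynomial time. After stage $0$ the agent receives at most one non-zero payoff, and that payoff is at most $4L$.

The designer wants the agent to stay idle. The agent can instead pay the fee and play the censored duel under encryption, with the designer in the role of $\pD$. The next two lemmas show that the value of the duel decides whether this can be deterred at no cost.

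\begin{lemma}[Deterrence]\label{lem:yes}
If $\val\le1/4$, there is a policy $\sigma^\star$ with $U(\sigma^\star,\ob)=V(\sigma^\star,\ob)=0$ and $U(\sigma^\star,\alpha)\le0$ for every response $\alpha$.
\end{lemma}
\begin{proof}
The policy always recommends an idle action, with a fixed ticket when the state is not a record. It feeds the entries $o$ of successive records to the standard strategy of $\pD$, obtains a move $b'$, and recommends the ticket $(e',\lambda_{b'})$. Obedience pays $0$ to both sides. It suffices to bound $U(\sigma^\star,\alpha)$ for pure $\alpha$.

\emph{Step 1 (blanks are worthless).} Suppose a blank has just been drawn. While the agent stays idle, it earns $0$ and meets only blanks or the end state. In a blank, $g$ is uniform and independent of $r$ and of all messages so far. The first active action therefore passes the test $f(r)=g$ with probability $q^{-2}$. Its expected return, including all later payoffs, is at most $4Lq^{-2}-(1-q^{-2})<0$. So the agent's expected payoff from a blank onward is at most $0$. This settles every response that is idle at stage $0$.

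\emph{Step 2 (cheating is little better than stopping).} Let $\alpha$ be active at stage $0$. Call a later action \emph{faithful} if it is active, uses the recommended ticket, and has as its old key the new key of the previous stage. Let $\tau$ be the first stage with an unfaithful action, if there is one. Condition on $\ell$, and on the duel states and messages up to stage $\tau$. Then $r$ is uniform on $\F\setminus\{0\}$, and the label that was not sent is uniform on the $q-1$ remaining elements. There are three cases.
\begin{itemize}
\item An idle action returns at most $0$ in expectation, by Step 1.
\item An active action with a wrong old key fails the test, except with probability at most $1/(q-1)$.
\item An active action with the right old key and a different ticket pays $2L+c(\ell)$, except with probability at most $1/(q-1)$.
\end{itemize}
Since $2L+c(\ell)\ge0$, the expected payoff from $\tau$ onward is in each case at most $2L+c(\ell)+4L/(q-1)$.

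\emph{Step 3 (faithful play is the censored duel).} Up to stage $\tau$ the process decodes correctly and runs the duel. The first coordinate of the ticket at stage $t$ is $\bar o^{\pA}_t$ shifted by an amount the agent knows. The second coordinate is uniform on $\F$ and independent of the past, of $(\ell,z_t)$ and of the designer's move, since that move is chosen without looking at the labels. The labels received therefore act as private coins. So $\alpha$ defines a strategy of $\pA$ in the censored duel, which stops at $\tau$ and faces the standard strategy of $\pD$. If there is no unfaithful action, the final payoff is $2L$ plus the conditional expectation of the score. Subtracting the fee and using Step 2 and Lemma~\ref{lem:cut}(a),
\[
U(\sigma^\star,\alpha)\ \le\ \frac{\val}{L}-\frac1{2L}+\frac{4L}{q-1}\ \le\ -\frac1{4L}+\frac{4L}{16L^2}\ =\ 0.\qedhere
\]
\end{proof}

For the converse define a response $\alpha^\star$. It is always active, draws each new key uniformly and independently, and supplies that key as the old key at the next stage. It copies the ticket from the recommendation and ignores the rest. It reads an observation by subtracting the second coordinate of $f(0)$ from the first coordinate of the ticket, treating values outside $\{0,1\}$ as $\bot$. It chooses $b$ by the standard strategy of $\pA$.

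\begin{lemma}[The encrypted deviation]\label{lem:no}
Let $\sigma$ be any policy, and let $\theta$ be the probability under obedience that some irregular action is recommended. Then $V(\sigma,\ob)\le-\theta$ and $U(\sigma,\ob)\le4L\theta$. Against $\alpha^\star$, the policy induces a strategy of $\pD$ in the censored duel with $p_0\le\theta$, and
\[
U(\sigma,\alpha^\star)\ =\ \E[\mathrm{score}]-\frac1{2L}\ \ge\ \frac{\val-1/2}{L}-2\theta .
\]
\end{lemma}
\begin{proof}
Each irregular action costs the designer $1$. The agent earns $0$ on plays with no irregular action and at most $4L$ on any play. This gives the first two bounds.

\emph{Step 1 (the designer learns only its own observations).} Let the agent use $\alpha^\star$, and let $\xi_t$ be the record at stage $t$ with the entry $o$ deleted. The key that seals this record is uniform, and it has influenced nothing before the sealing. Condition on $\ell$, on $z_1,\dots,z_t$, and on all earlier records, recommendations and duel moves. By the first property of keys, $\xi_t$ then has the same law as in a blank.

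Afterwards that key serves only to undo the encryption. The test $f(r)=g$ is passed, and the process recovers $(\ell,z_t)$. If the ticket is valid, the agent recovers $\bar o^{\pA}_t$ exactly. If it is invalid, play ends with payoff $2L+c(\ell)$, whatever the agent read. So the joint law of the cut-off, duel states, records, recommendations and payoffs is unchanged if $\xi_1,\dots,\xi_T$ are drawn in advance, independently of everything else.

Regard the $\xi_t$ as private coins of $\pD$. Then $\sigma$ is a strategy in the censored duel: it stops at the first invalid ticket, and otherwise plays the bit its ticket names. It faces the standard strategy of $\pA$. The agent's expected payoff after stage $0$ is $2L+\E[\mathrm{score}]$, which gives the stated equality.

\emph{Step 2 (the cut-off $0$ looks like obedience).} When $\ell=0$, every entry $o$ is $\bot$, so the records have the law of independent blanks. Under obedience the records are also independent blanks, up to and including the stage of the first irregular recommendation. Couple the two plays up to that stage. A recommendation with an invalid ticket is irregular, so $p_0\le\theta$. Lemma~\ref{lem:cut}(b) completes the proof.
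\end{proof}

\begin{theorem}[Embedding of zero-sum games]\label{thm:embed}
From a duel with $T$ rounds one can construct in polynomial time a one-agent Markov information process with horizon $T+1$ such that, for $\varepsilon=1/(48(2T+1)^2)$,
\[
\val\le\tfrac14\ \Longrightarrow\ J_0=0,\qquad\qquad \val\ge\tfrac34\ \Longrightarrow\ J_\varepsilon\le-\varepsilon .
\]
\end{theorem}
\begin{proof}
Divide the agent's payoffs by $4L$, so that they lie in $[-1,1]$. The first implication follows from Lemma~\ref{lem:yes}, since designer payoffs are non-positive. If $\val\ge3/4$, Lemma~\ref{lem:no} gives, for every policy and in the rescaled units,
\[
U(\sigma,\alpha^\star)-U(\sigma,\ob)\ \ge\ \frac1{4L}\Big(\frac1{4L}-(4L+2)\theta\Big)\ \ge\ 3\varepsilon-2\theta .
\]
An $\varepsilon$-obedient policy therefore has $\theta\ge\varepsilon$, and its value is at most $-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
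Membership is Proposition~\ref{prop:lp}. For hardness, compose Lemma~\ref{lem:duel} with Theorem~\ref{thm:embed} and take $J=0$. The integer $1/\varepsilon$ is polynomially bounded, so it can be written in unary.
\end{proof}

\section{Consequences for Recursive Methods}\label{sec:conseq}
A recursive method summarises the past by a list of state variables, such as beliefs and promised utilities, and updates the list from stage to stage. To cover such methods, say that a policy has \emph{size $k$} if it is generated by a program of at most $k$ bits that keeps $k$ bits of memory between stages. At each stage the program reads the stage, the state, its memory and $k$ fresh random bits. It computes the recommendation and the new memory in work space $k$, with no limit on running time.

\begin{corollary}[Limits of recursive methods]\label{cor:main}
\leavevmode
\begin{enumerate}
\item[(i)] There is $c>0$ such that no deterministic algorithm solves \Design{} in time $O(2^{N^c})$ on inputs of length $N$. In particular none runs in time polynomial in the size of the process and $1/\varepsilon$.
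\item[(ii)] Unless $\PSPACE=\EXP$, there is no polynomial $k$ such that, for every process of size $N$ and every $\varepsilon>0$, some $\varepsilon$-obedient policy of size $k(N,1/\varepsilon)$ has value at least $J_0-\varepsilon$.
\end{enumerate}
\end{corollary}
\begin{proof}
(i) By the time hierarchy theorem some language in EXPTIME cannot be decided in time $O(2^n)$. Its reduction to \Design{} has output length $O(n^d)$ for some $d$. Take $c=1/(2d)$.

(ii) For a policy of polynomial size, each weight $x$ in Proposition~\ref{prop:lp} is a dyadic rational of polynomial length. It can be computed in polynomial space by enumerating the random bits. So can $V(\sigma,\ob)$ and $U(\sigma,\ob)$, and so can $\max_\alpha U(\sigma,\alpha)$, by evaluating \eqref{eq:br} depth first. All the numbers involved have a common denominator of polynomial length. If $k$ existed, we could enumerate the programs of size $k(N,2/\varepsilon)$, discard those that loop or exceed their space, and accept if one is $\varepsilon/2$-obedient with value at least $J-\varepsilon/2$. This would solve \Design{} in polynomial space.
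\end{proof}

Part (i) applies to any polynomial-time discretisation of a backward induction on promised utilities. Part (ii) applies even to policies with polynomially many state variables held to exponential accuracy, provided their updates are computable in polynomial space.

The hardness does not depend on indifference or on transitions of probability zero.

\begin{proposition}[Robustness]\label{prop:robust}
Take the process and the $\varepsilon$ of Theorem~\ref{thm:embed}. Put $\kappa=\varepsilon/(4H)$ and $\Delta=\kappa\varepsilon/32$, and replace $u_h$ by $(u_h+\kappa v_h)/2$. Then perturb each stage payoff within $[-1,1]$, and each transition law in total variation, by at most $\Delta/(3H^2)$. In the resulting process:
\begin{enumerate}
\item[(i)] if $\val\le1/4$, every best response to $\sigma^\star$ gives the designer at least $-\varepsilon/4$;
\item[(ii)] if $\val\ge3/4$, then $J_{\varepsilon/4}\le-3\varepsilon/4$.
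\end{enumerate}
Hence the problem remains $\EXP$-hard under any tie-breaking rule, and for kernels with full support.
\end{proposition}
\begin{proof}
Let $U,V$ denote payoffs in the process of Theorem~\ref{thm:embed}. By coupling, every pair $(\sigma,\alpha)$ has new payoffs within $\Delta$ of $(U+\kappa V)/2$ and of $V$.

In case (i), a best response does at least as well as obedience, so $(U+\kappa V)/2\ge-2\Delta$. Since $U\le0$ by Lemma~\ref{lem:yes}, we get $V\ge-4\Delta/\kappa=-\varepsilon/8$. The new designer payoff is thus at least $-\varepsilon/4$.

In case (ii), recall that $V\in[-H,0]$. A policy that is $\varepsilon/4$-obedient in the new process allows a gain of at most $\varepsilon/2+4\Delta+\kappa H\le\varepsilon$ in the old one. Its old value is therefore at most $-\varepsilon$, and its new value at most $-3\varepsilon/4$.

For the last claim, mix each transition law with the uniform law, giving the latter weight $\Delta/(3H^2)$.
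\end{proof}

\section{A Worked Example: When Silence Rewards a Deviation}\label{sec:example}
The difference between the two parts of the paper is already visible in a duel with nothing at stake.

\begin{example}[Two rounds]\label{ex:silence}
Take $T=2$, a single hidden state and $\pi\equiv0$. Then $L=5$ and we may take $q=401$. We use the agent's payoffs before rescaling. The five cut-offs are as follows.
\begin{center}
\upshape
\begin{tabular}{lrrrrr}\toprule
Cut-off $\ell$ & $0$ & $1$ & $2$ & $3$ & $4$\\ \midrule
Rounds the agent observes & $0$ & $0$ & $1$ & $1$ & $2$\\
Rounds the designer observes & $0$ & $1$ & $1$ & $2$ & $2$\\
Score $c(\ell)$ after a stop & $-10$ & $8$ & $-6$ & $4$ & $-2$\\ \bottomrule
\end{tabular}
\end{center}
The agent can at best locate $\ell$ in one of $\{0,1\}$, $\{2,3\}$, $\{4\}$, and the scores on each of these sets sum to $-2$. The designer can at best locate it in one of $\{0\}$, $\{1,2\}$, $\{3,4\}$, and on each of the last two the scores sum to $+2$. By Lemma~\ref{lem:yes}, $J_0=0$.

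Suppose the designer recommends an idle action at stage $0$ and then sees $o\ne\bot$. It now knows for certain that the agent disobeyed. Consider any obedient policy that then falls silent, meaning that its recommendations from stage $1$ on make no further use of the records. Against $\alpha^\star$, a ticket chosen in this way is valid with probability $2/q^2$. So $p_2,p_4\ge(1-\theta)(1-2/q^2)$, and \eqref{eq:score} and Lemma~\ref{lem:no} give
\[
20\,\theta\ \ge\ U(\sigma,\ob)\ \ge\ U(\sigma,\alpha^\star)\ \ge\ \tfrac45(1-\theta)(1-2/q^2)-2\theta-\tfrac1{10}.
\]
This forces $\theta>0.03$. Every such policy therefore has value below $-0.03$, while the optimal policy $\sigma^\star$ goes on sending correct tickets to the known deviator.
\end{example}

\section{Conclusion}
For finite Markov information processes with one far-sighted agent, the complexity of approximate information design depends on who observes what. It is polynomial when the history is revealed to both sides \cite{gan}, PSPACE-complete when only the state is hidden from the agent, and EXPTIME-complete when the actions are also hidden from the designer. In the last case a deviation can start a zero-sum game with secrets on both sides, and to know whether the deviation can be deterred the designer has to solve that game.

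Our hard instances use polynomially many states and actions and an inverse-polynomial error. We do not settle the case of a fixed number of states, or of an error that is a constant fraction of the total payoff range. Nor do we treat the linear-quadratic-Gaussian class of \cite{sezer}, or the variant there in which agents see the persistent state but never the transient one.

\end{document}
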